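# Large deviations for kinetic Schrödinger bridges with specular reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Langevin particle that has small noise in its velocity and bounces elastically off the boundary of a domain. The drift is $C^1$ with bounded derivative. The boundary need only be smooth outside a set of corners of zero surface measure, which allows polytopes, non-convex billiard tables and hard-sphere systems. These dynamics have no single-valued Skorokhod map. We prove a large deviation principle for the position path, and a Varadhan formula for the transition density that holds locally uniformly away from the corners, up to grazing boundary states. The rate is a relaxed acceleration action, which we compute explicitly for paths that avoid the corners. Large deviation principles follow for the static and dynamic Schrödinger bridges. For these we assume that the marginals are compactly supported away from the corners and do not charge the boundary, that the terminal marginal has finite entropy, and that the Kantorovich potentials are unique. The main tool is a non-asymptotic bound for the probability of a tube, with constants independent of the domain.

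## 1. Introduction

Given a reference law $R_\eta$ on path space, the *Schrödinger bridge* (SB) between $\mu$ and $\nu$ is the path measure with these marginals at times $0$ and $1$ that is closest to $R_\eta$ in relative entropy. As the noise scale $\eta$ vanishes, SBs approach solutions of an optimal transport problem [14, 17]. Bernton, Ghosal and Nutz [3] quantified this by a large deviation principle (LDP) for a fixed cost, and asked about more general references.

Nilsson and Nyquist [18] showed that the static LDP persists when the costs $c_\eta=-\eta\log p_\eta(1,\cdot,\cdot)$ converge uniformly, where $p_\eta$ is the transition density. They verified this for reflected Brownian motion in bounded convex domains. They left open dynamics with drifts or jumps, more complicated domains, and statements on path space. For references without reflection, path-space LDPs are proved in [13, 19].

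This paper treats a reference in which all these features occur together and the noise is degenerate:
$$
dX_t=V_t\,dt,\qquad dV_t=b(X_t,V_t)\,dt+\sqrt\eta\,dW_t,\qquad V_t=V_{t-}-2(V_{t-}\cdot n)\,n\ \text{ when }X_t\in\partial D. \tag{1.1}
$$
Here $n$ is the inward normal of the domain $D$. The process is a noisy billiard, and it includes a hard-sphere gas in a heat bath. It has recently been proposed for generative modeling on constrained domains [20]. Bossy and Jabir [4] constructed it in smooth domains, and its long-time behavior is studied in [10]. Without a boundary, kinetic SBs are studied in [7] and small-time asymptotics in [22]. We know of no earlier LDP or Varadhan formula for (1.1) beyond cases solvable by the method of images.

The argument of [18] uses a continuous Skorokhod map and a sharp Gaussian upper bound. Neither is available here. After a grazing contact, the deterministic bounce problem can have several solutions even for a smooth force [2, 23]. At a corner, it has energy-conserving solutions that the noisy particle cannot follow at any finite cost (Remark 6.3).

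We call a controlled path *regular* if it has finitely many bounces, all transversal. We show that regular paths alone determine the large deviations. Under Assumption 2.1 on $D$ and $b$, we prove the following.

- The position path satisfies an LDP whose rate is the lower semicontinuous envelope of the action $\frac12\int|\ddot x-b|^2$ of regular paths (Theorem 5.1).
- The costs $c_\eta$ converge to a continuous cost. The convergence is locally uniform away from corners, including near grazing states (Theorem 5.2).
- The static and dynamic SBs satisfy LDPs, under the conditions on marginals and potentials given in the abstract (Theorem 5.3).
- For paths that avoid corners, hence for all paths in a smooth domain, the rate is an explicit integral. This covers gliding along the boundary and accumulating bounces (Theorem 6.1).

The central step is Theorem 4.1, which bounds the probability of a tube by the least action of a regular path inside it. It is a kinetic, pathwise counterpart of the Davies–Gaffney bound for symmetric diffusions [8, 12]. We condition the process to stay in the tube and away from singular states. We then average its forward and backward drifts, as in Nelson's stochastic mechanics and Föllmer's entropy approach to time reversal [11]. The diffusion terms cancel. The superposition principle then gives deterministic paths with the same marginals, and these paths avoid the singular states automatically.

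Section 2 contains the preliminaries. Section 3 constructs the process and gives local density bounds, and Section 4 proves the tube bound. The LDPs are proved in Section 5, and the rate is identified in Section 6.

## 2. Preliminaries

### 2.1. The phase space

Let $D\subseteq\mathbb R^d$ be open and connected. Let $\Sigma$ be the set of boundary points near which $D$ is the positivity set of a $C^\infty$ function with non-vanishing gradient. The points of $\partial D\setminus\Sigma$ are called *corners*. The following assumption is in force throughout.

**Assumption 2.1.** The set of corners has zero $(d-1)$-dimensional Hausdorff measure, and $b:\mathbb R^{2d}\to\mathbb R^d$ is $C^1$ with bounded derivative.

Put $\kappa=\|\operatorname{div}_v b\|_\infty$. The phase space $E$ is $(D\cup\Sigma)\times\mathbb R^d$, with $(x,v)$ and $(x,v-2(v\cdot n)n)$ identified for $x\in\Sigma$. We write $E^\circ=D\times\mathbb R^d$ for its interior and $m$ for Lebesgue measure. The *grazing set* is $\mathcal G=\{x\in\Sigma,\ v\cdot n=0\}$. Compact subsets of $E$ may meet $\mathcal G$, but stay away from corners.

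By a partition of unity, fix a smooth function $\rho$ on $D\cup\Sigma$ that is positive in $D$ and satisfies $\rho=0$, $\nabla\rho=n$ on $\Sigma$. The map
$$
\iota(x,v)=\big(x,\ \rho v,\ v-(v\cdot\nabla\rho)\nabla\rho,\ |v|^2\big)\in\mathbb R^{3d+1}
$$
is smooth and invariant under reflection. It is a homeomorphism of $E$ onto its image, and we give $E$ the induced metric.

### 2.2. Regular paths and their action

Take $z\in E\setminus\mathcal G$ and a continuous path $w$ with $w_0=0$. Starting from $z$, with the inward velocity if $z$ is on the boundary, solve
$$
\dot x=v,\qquad dv=b(x,v)\,dt+dw,
$$
and reflect at every transversal hit of $\Sigma$. Stop at the first time $\zeta\in(0,\infty]$ at which the path hits a corner, grazes, or accumulates bounces. This defines a continuous path $Z_t=Z_t(z,w)\in E\setminus\mathcal G$ for $t<\zeta$.

A path $\gamma$ on a compact interval is *regular* if it arises in this way, without being stopped, and $u=\dot w\in L^2$. Its action is $A(\gamma)=\frac12\int|u|^2$. Bounces preserve speed. By Gronwall's inequality, regular paths of bounded action that start in a compact set therefore have bounded position and speed.

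Suppose such a path is defined on $[h,1-h]$ or $[h,1]$. Reparametrizing its position affinely gives a regular path $\tilde\gamma$ on $[0,1]$. Velocities are multiplied by $1-O(h)$, and since $b$ is Lipschitz,
$$
A(\tilde\gamma)\le A(\gamma)+O(h). \tag{2.1}
$$

Let $\mathcal C=C([0,1];\overline D)$ and $\Omega=E\times\mathcal C\times E$, with the maximum metric. For a path $\gamma$ with position $x$, write $[\gamma]=(\gamma_0,x,\gamma_1)\in\Omega$. Taking infima over sequences of regular paths on $[0,1]$, define
$$
\begin{aligned}
J(\omega)&=\inf\{\liminf_k A(\gamma^k):[\gamma^k]\to\omega\},\\
J_z(x)&=\inf\{\liminf_k A(\gamma^k):\gamma^k_0\to z,\ x^k\to x\},\\
c(z,z')&=\min_{x\in\mathcal C}J(z,x,z').
\end{aligned}
$$
Both $J$ and $J_z$ are lower semicontinuous. By the speed bound, $J_z$ has compact sublevel sets, and so does $J$ when both endpoints are confined to a compact set.

The cost $c$ is finite. Indeed, any two states are joined by a smooth curve that lies in $D$ for $0<t<1$; at a grazing endpoint, use a large inward acceleration. Restrict this curve to $[h,1-h]$ and apply (2.1).

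### 2.3. Schrödinger bridges

Let $R_\eta$ be the law of a Markov process on $E$, started from $\mu$, with transition density $p_\eta$. Let $\nu=g\,m$ with $\int g\log g\,dm<\infty$, and assume both supports are compact. If $c_\eta=-\eta\log p_\eta(1,\cdot,\cdot)$ is bounded on the product of the supports, the dynamic SB is
$$
d\hat\pi_\eta=e^{(\varphi_\eta(Z_0)+\psi_\eta(Z_1))/\eta}\,g(Z_1)\,dR_\eta . \tag{2.2}
$$
Its endpoint law, the static SB, is $\pi_\eta=e^{(\varphi_\eta\oplus\psi_\eta-c_\eta)/\eta}\,\mu\otimes\nu$. The bounded potentials can be chosen so that this density integrates to one in either variable, for every value of the other [15, 21].

*Kantorovich potentials* are continuous maximizers of $\int\varphi\,d\mu+\int\psi\,d\nu$ subject to $\varphi\oplus\psi\le c$ on the supports. We call them unique if they all have the same sum $\varphi\oplus\psi$.

### 2.4. Three known results

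For $\xi=(y,p)$ and $\xi'=(y',p')$, Kolmogorov's kernel is
$$
k_a(t,\xi,\xi')=\Big(\frac{\sqrt3}{\pi a t^2}\Big)^{d}e^{-\ell_t(\xi,\xi')/a},\qquad 
\ell_t(\xi,\xi')=\frac{|p'-p|^2}{2t}+\frac6{t^3}\Big|y'-y-\frac t2(p+p')\Big|^2 .
$$

**(F1) Density bounds** [6, Theorem 1.1]. Let $B$ be bounded and Borel, and let $\sigma$ be bounded, Lipschitz and uniformly elliptic. Then the equation $dY=P\,dt$, $dP=B(Y,P)\,dt+\sigma(Y)\,dW$ is well posed in law. Its transition density $q$ is continuous in the space variables, and
$$C^{-1}k_{1/C}\le q\le Ck_C\qquad\text{for }t\le1.$$
The constant $C$ depends only on $d$ and the bounds on the coefficients. (In [6] the Gaussians are centered on a flow of the drift. For bounded $B$, centering them on free transport only changes $C$.)

**(F2) Entropy and drift** [11]. Let $\mathcal W_\eta$ be the law of $\sqrt\eta W$. Let $Q$ be a law of $(z,w)$ with first marginal $Q_0$ and finite relative entropy $\mathcal H(Q\,\|\,Q_0\otimes\mathcal W_\eta)$. Then there is an adapted process $u$ such that $(w-\int_0^\cdot u)/\sqrt\eta$ is a $Q$-Brownian motion, and the entropy equals $\frac1{2\eta}\mathbb E_Q\int|u|^2$.

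**(F3) Superposition** [1, Theorem 8.2.1]. Suppose a weakly continuous curve of probability measures on $\mathbb R^N$ solves the continuity equation for a Borel vector field that is square integrable along the curve. Then it is the curve of time marginals of a probability measure on absolutely continuous integral curves of that field.

## 3. Small-noise Langevin dynamics with specular reflection

For $\eta\in(0,1]$, let $\mathbb P_z$ be the law of $Z=(X,V)=Z(z,\sqrt\eta W)$. By construction, this is a strong Markov process up to time $\zeta$.

**Proposition 3.1.** *For every $z\in E\setminus\mathcal G$, we have $\zeta=\infty$ almost surely. For $t>0$, the law of $Z_t$ has a density $p_\eta(t,z,\cdot)$ with respect to $m$ that is continuous on $E^\circ$.*

We start with an energy estimate. The process $\log(1+|X|^2+|V|^2)$ does not jump at bounces. Its drift is bounded and its quadratic variation is at most $C\eta t$. Hence position and speed stay bounded on bounded subintervals of $[0,\zeta)$. Moreover, for every compact $K\subset E$ and $L>0$, there is $M$ such that
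$$
\mathbb P_z\Big(\sup_{t<\zeta\wedge1}(|X_t|+|V_t|)>M\Big)\le e^{-L/\eta},\qquad z\in K\setminus\mathcal G. \tag{3.1}
$$

**Lemma 3.2.** *Let $O_t=\{(z,w):z\in E^\circ,\ \zeta>t,\ Z_t\in E^\circ\}$. This set is open, and $(z,w)\mapsto Z\in C([0,t];E)$ is continuous on it. For every $w$ and every Borel $f\ge0$,*
$$
\int\mathbf 1_{O_t}(z,w)\,f(Z_t(z,w))\,m(dz)\le e^{\kappa t}\int f\,dm. \tag{3.2}
$$

*Proof.* The position along a free flight depends continuously on the data in the $C^1$ norm. Hence so do the time and state of a transversal hit. Induction over the finitely many bounces gives the first assertion.

For smooth $w$, the map $z\mapsto Z_t$ is $C^1$, and it is injective because the dynamics can be run backwards. Its Jacobian is $\exp\int_0^t\operatorname{div}_vb\,ds$. This is Liouville's formula along flights, and reflections contribute no factor because they preserve the flux measure $|v\cdot n|\,dt\,dS\,dv$. Thus (3.2) holds for smooth $w$.

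For general $w$ and continuous $f$, approximate $w$ uniformly and use the first assertion with Fatou's lemma. Regularity of measures extends the bound to Borel $f$. ∎

### 3.1. Unfolding near the boundary

We use a probabilistic version of the mirror extension from kinetic theory; see [9]. Near a point of $\Sigma$, take normal coordinates $x=\Phi(y)$, where $y^d$ is the signed distance to the boundary, and write $v=\Phi'(y)p$. The matrix $\sigma=(\Phi'^{\top}\Phi')^{-1/2}$ has the block form $\operatorname{diag}(\sigma',1)$. Between bounces,
$$
dy=p\,dt,\qquad dp=\Phi'^{-1}\big(b-\Phi''[p,p]\big)\,dt+\sqrt\eta\,\sigma(y)\,dW',
$$
where $W'$ is a Brownian motion. A bounce applies $S=\operatorname{diag}(1,\dots,1,-1)$ to $p$.

Now apply $S$ to both $y$ and $p$ after every bounce. Since $S$ commutes with $\sigma$, the resulting process is continuous and solves
$$
dY=P\,dt,\qquad dP=B(Y,P)\,dt+\sqrt\eta\,\sigma(Y)\,d\widetilde W. \tag{3.3}
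$$
Here $\sigma$ is extended evenly in $y^d$, so it is Lipschitz. The drift $B$ is locally bounded and may jump across $y^d=0$.

Let $F$ be the folding map from $(Y,P)$ back to $E$. It is continuous and open, and identifies exactly the pairs $(y,p)$ and $(Sy,Sp)$. Off $\{y^d=0\}$, its Jacobian is $(\det\sigma)^{-2}$. Near an interior point, we take $F$ to be the identity.

Fix $z_0=F(\xi_0)$, and let $U_j$ be the open ball of radius $j\delta$ about $\xi_0$, for $j=1,2,3$. Choose $\delta$ small enough that, in the boundary case, $\overline U_3$ is either equal to or disjoint from its mirror image. Put
$$G'=F(U_1),\qquad G=F(U_3),\qquad \tau=\inf\{t:Z_t\notin G\}.$$
Extend the coefficients from $\overline U_3$ so that (F1) applies, keeping the block form of $\sigma$. By uniqueness in law, the unfolded process agrees up to time $\tau\wedge\zeta$ with the global solution of (3.3).

Started in $G\setminus\mathcal G$, the process is not stopped at or before $\tau$. Otherwise the unfolded process would reach $Y^d=P^d=0$; if bounces accumulate, this follows from Rolle's theorem. By Girsanov's theorem, the law of $(Y^d,P^d)$ on bounded time intervals is equivalent to that of an integrated Brownian motion and its derivative. That pair does not hit the origin [16].

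**Lemma 3.3.** *There are $C,\theta,h_0>0$, depending on the chart, such that the following hold for $\eta\le1$, $h\le h_0$ and $z\notin\mathcal G$.*

*(a) If $z\in F(\overline U_2)$, then $\mathbb P_z(\tau\le h)\le Ce^{-\theta/(\eta h)}$.*

*(b) On $G'$, the measures $\mathbb P_z(Z_h\in\cdot\,,\ h<\tau)$ and $\mathbb P_z(Z_h\in\cdot\,,\ \tau\le h<\zeta)$ have densities $p^{\rm in}$ and $p^{\rm out}$, continuous on $G'\cap E^\circ$, with*
$$
p^{\rm in}\le C(\eta h^2)^{-d}e^{Ch/\eta},\qquad p^{\rm out}\le Ce^{-\theta/(\eta h)}.
$$

*(c) If $z=F(\xi)$ and $z'=F(\xi')\in E^\circ$ with $\xi,\xi'\in U_1$, then*
$$
p^{\rm in}(h,z,z')\ge C^{-1}e^{-C(h+\ell_h(\xi,\xi'))/\eta}-Ce^{-\theta/(\eta h)}.
$$

*Proof.* Part (a) is the exponential martingale inequality for (3.3). We take $h_0$ small enough that this bound is at most $1/2$.

The rescaled process $(\eta^{-2}Y_{\eta t},\eta^{-1}P_{\eta t})$ satisfies the hypotheses of (F1), uniformly in $\eta\le1$. Use the Chapman–Kolmogorov equation over $\lceil t/\eta\rceil$ steps and scale back. The density of (3.3) then satisfies
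$$
C^{-1}e^{-Ct/\eta}k_{\eta/C}\le q_\eta\le Ce^{Ct/\eta}k_{C\eta}. \tag{3.4}
$$
If $\xi,\xi'\in\overline U_3$ are at distance at least $\delta$, then $t\,\ell_t(\xi,\xi')$ is bounded below for small $t$. After decreasing $\theta$ and $h_0$, we get for such pairs
$$
q_\eta(t,\xi,\xi')\le Ce^{-\theta/(\eta h)},\qquad t\le h\le h_0. \tag{3.5}
$$

The density of (3.3) killed on leaving $U_3$ is
$$
q_\eta(t,\xi,\xi')-\mathbb E_\xi\big[q_\eta(t-\tau,(Y_\tau,P_\tau),\xi');\ \tau<t\big].
$$
For $\xi'\in U_1$, the second term obeys (3.5) and is continuous by dominated convergence. To obtain $p^{\rm in}$, sum over the at most two preimages of $z'$ and divide by the Jacobian of $F$. With (3.4), this proves (c) and the claims about $p^{\rm in}$ in (b).

Let $\tau_0=\tau$. Let $T_j$ be the first visit to $F(\overline U_2)$ after $\tau_{j-1}$, and let $\tau_j$ be the next exit from $G$. The strong Markov property gives
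$$
p^{\rm out}(h,z,z')=\sum_{j\ge1}\mathbb E_z\big[p^{\rm in}(h-T_j,Z_{T_j},z');\ T_j<h\big].
$$
Since $Z_{T_j}\in F(\partial U_2)$, the integrand is controlled by (3.5). By (a), $\mathbb P_z(T_j<h)\le2^{1-j}$. The bound on $p^{\rm out}$ and its continuity follow. ∎

*Proof of Proposition 3.1.* Apply the Markov property at time $t-h$ and Lemma 3.3(b). This shows that $\mathbb P_z(Z_t\in\cdot\,,\ t<\zeta)$ has a density that is continuous on $E^\circ$.

Suppose $\zeta<\infty$. By the speed bound, $X$ has a limit at $\zeta$. If this limit is not a corner, then $Z$ has a cluster point in $E$. Thus, in a countable cover of $E$ by sets $G'$, one set is visited at times arbitrarily close to $\zeta$. This has probability zero: by Lemma 3.3(a), only finitely many intervals $[T_j,\tau_j]$ begin in bounded time, and the process survives each of them. So the limit is almost surely a corner.

Suppose the speed is at most $M$ and $X$ enters a given ball of radius $r\le1$ before time $\zeta\wedge T$. Then at one of the times $0,r,2r,\dots$ before $\zeta\wedge T$, it lies in the concentric ball of radius $(M+1)r$. By (3.2), this event has $m\otimes\mathcal W_\eta$-measure at most $C_{M,T}\,r^{d-1}$.

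Cover the corners by balls with $\sum r_i^{d-1}$ arbitrarily small, and then let $M,T\to\infty$. This gives $\mathbb P_z(\zeta<\infty)=0$ for almost every $z$. For arbitrary $z\notin\mathcal G$, absolute continuity at time $h$ gives $\mathbb P_z(h<\zeta<\infty)=0$. Let $h\downarrow0$. ∎

## 4. An upper bound for tubes

**Theorem 4.1.** *Let $\mathcal K\subset[0,T]\times E$ be closed, and let $\Lambda_0,\Lambda_1\subset E$ be Borel sets of finite measure. Let $\mathcal T$ be the set of paths with graph in $\mathcal K$ that start in $\Lambda_0$ and end in $\Lambda_1$. Then, for every $\eta\in(0,1]$,*
$$
\int\mathbb P_z(\mathcal T)\,m(dz)\le e^{\kappa T/2}\sqrt{m(\Lambda_0)\,m(\Lambda_1)}\ \exp\Big(-\frac1\eta\inf\{A(\gamma):\gamma\in\mathcal T\text{ regular}\}\Big).
$$

*Proof.* Almost every path has compact range in $E\setminus\mathcal G$. By monotone convergence, we may therefore assume that $\mathcal K$ is a compact subset of $[0,T]\times(E\setminus\mathcal G)$.

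Let $\alpha$ be the left side, and assume $\alpha>0$. Let $Q$ be the restriction of $m\otimes\mathcal W_\eta$ to $\{Z\in\mathcal T\}$, divided by $\alpha$. The law $Q_t$ of $Z_t$ under $Q$ is absolutely continuous by Proposition 3.1.

*Step 1: the forward drift.* By Jensen's inequality,
$$
\mathcal H(Q\,\|\,Q_0\otimes\mathcal W_\eta)=-\log\alpha-\int\log\frac{dQ_0}{dm}\,dQ_0\le\log\frac{m(\Lambda_0)}\alpha .
$$
So (F2) provides a drift $u$ with
$$
\tfrac12\mathbb E_Q\int_0^T|u_t|^2dt\le\eta\log\frac{m(\Lambda_0)}\alpha. \tag{4.1}
$$
Let $f$ be a smooth function of $\iota$, and put $\mathcal L=v\cdot\nabla_x+b\cdot\nabla_v$. Since $f(Z_t)$ does not jump at bounces, Itô's formula gives
$$
\frac d{dt}\int f\,dQ_t=\int\Big(\mathcal Lf+\frac\eta2\Delta_vf\Big)dQ_t+\mathbb E_Q[u_t\cdot\nabla_vf(Z_t)]. \tag{4.2}
$$

*Step 2: the backward drift.* The path $\hat Z_t=(X_{T-t},-V_{T-t})$ is the solution of Section 2.2 for the drift $b(x,-v)$ and the driver $\hat w_t=w_T-w_{T-t}$. The map $w\mapsto\hat w$ preserves $\mathcal W_\eta$. By (3.2), the law of $(\hat Z_0,\hat w)$ under $Q$ is therefore at most $\alpha^{-1}e^{\kappa T}\,m\otimes\mathcal W_\eta$. Repeating Step 1 gives a drift $\hat u$ with
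$$
\tfrac12\mathbb E_Q\int_0^T|\hat u_t|^2dt\le\eta\log\frac{e^{\kappa T}m(\Lambda_1)}\alpha. \tag{4.3}
$$
Apply Itô's formula to $f(x,-v)$ along $\hat Z$, and return to forward time. The result is
$$
\frac d{dt}\int f\,dQ_t=\int\Big(\mathcal Lf-\frac\eta2\Delta_vf\Big)dQ_t+\mathbb E_Q[\hat u_{T-t}\cdot\nabla_vf(Z_t)]. \tag{4.4}
$$

*Step 3: removing the noise.* Let $a_t(z)$ be a jointly measurable version of $\frac12\mathbb E_Q[u_t+\hat u_{T-t}\mid Z_t=z]$. Averaging (4.2) and (4.4) gives
$$
\frac d{dt}\int f\,dQ_t=\int(\mathcal Lf+a_t\cdot\nabla_vf)\,dQ_t .
$$
By convexity, (4.1) and (4.3),
$$
\frac12\int_0^T\!\!\int|a_t|^2\,dQ_t\,dt\le\eta\log\frac{e^{\kappa T/2}\sqrt{m(\Lambda_0)m(\Lambda_1)}}\alpha. \tag{4.5}
$$
Thus $\iota_\#Q_t$ solves a continuity equation. Its field is square integrable and equals $(\mathcal L+a_t\cdot\nabla_v)\iota(z)$ at $\iota(z)$, for $z\in E^\circ$.

Apply (F3). The marginals at a countable dense set of times, together with compactness of $\mathcal K$, show that almost every curve has the form $\iota(\gamma_t)$ for a continuous $\gamma\in\mathcal T$. By Fubini's theorem, almost every such $\gamma$ spends zero time on the boundary and satisfies $\int|a_t(\gamma_t)|^2dt<\infty$. While $x\in D$, the first two components of $\iota$ give
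$$\dot x=v,\qquad \dot v=b+a_t(\gamma_t).$$

*Step 4: these paths are regular.* Suppose $\gamma$ meets the boundary infinitely often. The contact times form a closed null set, so there are arbitrarily short flights between two contacts. By Rolle's theorem, each flight contains a time at which $v\cdot\nabla\rho=0$. The corresponding points of the graph accumulate at a grazing point of $\mathcal K$, which is impossible.

Hence there are finitely many contacts, all transversal. Continuity in $E$ forces each bounce to be specular. So $\gamma$ is regular, with $A(\gamma)=\frac12\int|a_t(\gamma_t)|^2dt$. The mean of this action is the left side of (4.5). It is at least the infimum in the statement, and rearranging (4.5) completes the proof. ∎

## 5. Large deviations and uniform convergence of the costs

All LDPs below have speed $\eta^{-1}$.

**Theorem 5.1.** *Let $z_\eta\in E\setminus\mathcal G$ converge to $z\in E$. Under $\mathbb P_{z_\eta}$, the position $X$ satisfies the LDP on $\mathcal C$ with good rate function $J_z$.*

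**Theorem 5.2.** *The cost $c$ is continuous on $E\times E$. For every compact $K\subset E$,*
$$
\lim_{\eta\downarrow0}\ \sup_{z,z'\in K\cap E^\circ}\big|-\eta\log p_\eta(1,z,z')-c(z,z')\big|=0 .
$$

**Theorem 5.3.** *Let $\mu,\nu$ have compact supports $\mathcal X,\mathcal Y\subset E$. Assume that $\mu(E^\circ)=1$, that $\nu=g\,m$ with $\int g\log g\,dm<\infty$, and that the Kantorovich potentials $(\varphi,\psi)$ for $c$ are unique. Then $[Z]$ satisfies, under $\hat\pi_\eta$, the LDP on $\mathcal X\times\mathcal C\times\mathcal Y$ with good rate function*
$$
I(z,x,z')=J(z,x,z')-\varphi(z)-\psi(z').
$$
*The static bridges satisfy the LDP on $\mathcal X\times\mathcal Y$ with rate $c-\varphi\oplus\psi$. Uniqueness of the potentials holds if $\mathcal X$ is the closure of a connected open subset of $E^\circ$.*

In contrast with [18], reflection changes the limiting cost even in a convex domain. For $D=(0,1)$ and $b=0$, the method of images gives
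$$c(z,(x',v'))=\min_{j\in\mathbb Z,\,\pm}\ell_1\big(z,(2j\pm x',\pm v')\big).$$

The three theorems follow from two lemmas. The function $g$ in them is arbitrary, which lets us pin the endpoint.

**Lemma 5.4.** *Let $K\subset E$ be compact and let $\mathcal F\subset K\times\mathcal C\times K$ be closed. Then*
$$
\limsup_{\eta\downarrow0}\eta\log\sup_{z,g}\mathbb E_z\big[g(Z_1);\ [Z]\in\mathcal F\big]\le-\inf_{\mathcal F}J,
$$
*where the supremum is over $z\in K\setminus\mathcal G$ and all probability densities $g$.*

*Proof.* Call $\sup_{z,g}\mathbb E_z[g(Z_1);\ Z_1\in K,\ \mathcal B]$ the *weight* of an event $\mathcal B$. Fix a finite $L<\inf_{\mathcal F}J$. Given $\delta>0$, cover $K$ by finitely many sets $G'$ whose sets $G$ have diameter less than $\delta$. Lemma 3.3 and the Markov property at $1-h$ give two facts, with constants independent of $h$.

1. An event determined by the path up to time $1-h$ has weight at most $C(\eta h^2)^{-d}e^{Ch/\eta}$ times its largest probability.
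2. Let $\mathcal N$ be the event that $Z$ is farther than $\delta$ from $Z_0$ at some time in $[0,h]$, or farther than $\delta$ from $Z_1$ at some time in $[1-h,1]$. For small $h$, and then small $\eta$, its weight is at most $e^{-L/\eta}$.

Together with (3.1), these show that for large $M$, paths whose speed exceeds $M$ have weight at most $2e^{-L/\eta}$. We may therefore assume that $\mathcal F$ is compact. It then suffices to bound the weight of a small ball about one point $\omega=(z_0,x,z_1)$ with $J(\omega)>L$.

Choose $\epsilon,\delta>0$ so that every regular path within $3\delta$ of $\omega$ has action greater than $L+2\epsilon$. Take $\delta$ small enough that the closed balls $\Lambda_i$ of radius $2\delta$ about $z_i$ are compact. Suppose $[Z]$ is within $\delta$ of $\omega$ and $\mathcal N$ does not occur. Then the restriction of $Z$ to $[h,1-h]$ lies in the tube
$$
\mathcal T=\{Z_h\in\Lambda_0,\quad |X_t-x_t|\le\delta\text{ on }[h,1-h],\quad Z_{1-h}\in\Lambda_1\}.
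$$
For small $h$, every regular path in $\mathcal T$ has action at least $L+\epsilon$. Otherwise its reparametrization would, by (2.1), contradict the choice of $\delta$.

Bound the density of $Z_h$ on $\Lambda_0$ by Lemma 3.3(b). Then apply Theorem 4.1 and the first fact above. The weight of the ball is at most
$$
e^{-L/\eta}+C(\eta h^2)^{-2d}e^{2Ch/\eta}e^{-(L+\epsilon)/\eta}.
$$
Choosing $2Ch<\epsilon$ proves the lemma. ∎

**Lemma 5.5.** *Let $\omega=(z_0,x,z_1)$ satisfy $J(\omega)<\infty$, let $\mathcal O$ be a neighborhood of $\omega$, and let $\epsilon>0$. There are neighborhoods $N_i$ of $z_i$ such that, for all sufficiently small $\eta$, all $z\in N_0\setminus\mathcal G$ and all Borel $g\ge0$,*
$$
\mathbb E_z\big[g(Z_1);\ [Z]\in\mathcal O\big]\ge e^{-(J(\omega)+\epsilon)/\eta}\int_{N_1}g\,dm .
$$

*Proof.* Choose regular paths with $[\gamma^k]\to\omega$ and $A(\gamma^k)\to J(\omega)$. Passing to a subsequence, their controls satisfy $|u^k|\rightharpoonup\bar u$ in $L^2$. Take charts at $z_0$ and $z_1$ whose sets $G$ have diameter less than a small $\delta$.

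For small $h$ and large $k$, the restriction of $\gamma^k$ to $[0,h]$ unfolds to a path $\xi^k=(y^k,\dot y^k)$ in $U_1$. It satisfies $\xi^k_0\to\xi_0$ and $|\ddot y^k|\le C(1+|u^k|)$. The formula for $\ell_h$ gives
$$
\limsup_k\ell_h(\xi_0,\xi^k_h)\le\frac Ch\Big(\int_0^h(1+\bar u)\,dt\Big)^2\le C\int_0^h(1+\bar u)^2dt,
$$
which tends to zero with $h$. The same holds on $[1-h,1]$.

Fix a small $h$ such that no $\gamma^k$ bounces at time $h$ or $1-h$, and then fix a large $k$. By Lemma 3.3(c) and openness of $F$, there are neighborhoods
$$N_0\ni z_0,\qquad N_0'\ni\gamma^k_h,\qquad N_1'\ni\gamma^k_{1-h},\qquad N_1\ni z_1$$
such that, for small $\eta$, the densities $p^{\rm in}$ from $N_0$ to $N_0'$ and from $N_1'$ to $N_1$ are at least $e^{-\epsilon/(5\eta)}$.

Now consider the middle interval. By Lemma 3.2, after shrinking $N_0'$, every solution started there with driver near $\int_h^\cdot u^k$ stays within $\delta$ of $\gamma^k$ and ends in $N_1'$. By Schilder's theorem, such drivers have probability at least $e^{-(A(\gamma^k)+\epsilon/5)/\eta}$.

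For our choice of small $\delta,h$ and large $k$, the concatenated paths lie in $\mathcal O$ and $A(\gamma^k)\le J(\omega)+\epsilon/5$. Multiply the three bounds using the Markov property. The remaining factor $m(N_0')$ exceeds $e^{-\epsilon/(5\eta)}$ for small $\eta$. ∎

*Proof of Theorem 5.1.* Exponential tightness follows from (3.1). For the upper bound on a small ball, use the proof of Lemma 5.4 without the terminal step: take the tube on $[h,1]$ with $\Lambda_1=\{|x|+|v|\le M\}$. For the lower bound, omit the terminal step in Lemma 5.5. If $\gamma^k$ ends on the boundary, first prolong it by a short uncontrolled flight, so that Lemma 3.2 applies. ∎

*Proof of Theorem 5.2.* Fix $z_0,z_1\in E$ and $\epsilon>0$. For small open balls $N_i$ about $z_i$, compactness of sublevel sets gives $J\ge c(z_0,z_1)-\epsilon$ on $\overline N_0\times\mathcal C\times\overline N_1$. Apply Lemma 5.4 to this set, and Lemma 5.5 to a minimizer for $c(z_0,z_1)$. Since $g$ is arbitrary and the density is continuous, we obtain, after shrinking the balls,
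$$
|c_\eta(z,z')-c(z_0,z_1)|\le2\epsilon\qquad\text{for }z\in N_0\cap E^\circ,\ z'\in N_1\cap E^\circ
$$
and all small $\eta$. Such an estimate holds near every pair of states, and $E^\circ$ is dense. Hence $c$ is continuous. A finite cover of $K\times K$ gives uniform convergence. ∎

*Proof of Theorem 5.3.* Set $c_\eta=c$ on the null set where one state lies on the boundary. By Theorem 5.2, $c_\eta\to c$ uniformly on $\mathcal X\times\mathcal Y$, so (2.2) holds for small $\eta$.

The potentials converge by the argument of Nutz and Wiesel [21], which we recall. The marginal equations give
$$
|\varphi_\eta(z)-\varphi_\eta(\tilde z)|\le\|c(z,\cdot)-c(\tilde z,\cdot)\|_\infty+2\|c_\eta-c\|_\infty,
$$
and likewise for $\psi_\eta$. After normalization, every sequence $\eta\downarrow0$ therefore has a subsequence along which the potentials converge uniformly to a continuous pair. The sum of this pair is at most $c$, since $\pi_\eta$ has mass one. Every weak limit of $\pi_\eta$ along the subsequence is carried by the set where equality holds, so the pair is optimal. By uniqueness, $\varphi_\eta\oplus\psi_\eta\to\varphi\oplus\psi$ uniformly.

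By Lemmas 5.4 and 5.5, the images of the finite measures $g(Z_1)R_\eta$ under $[Z]$ satisfy the LDP on $\mathcal X\times\mathcal C\times\mathcal Y$ with good rate $J$. For the lower bound, we use that $\mu(N_0)\nu(N_1)>0$ at points of the supports. Formula (2.2) and Varadhan's lemma give the rate $I$. The static LDP follows by contraction.

It remains to prove the criterion for uniqueness. Suppose $\mathcal X=\overline O$, with $O\subset E^\circ$ open and connected. Fix an optimal plan. For $z\in O$, choose $(z,z')$ in its support, and regular paths $\gamma^k$ with endpoints tending to $(z,z')$ and $A(\gamma^k)\to c(z,z')$.

By the speed bound, these paths stay away from $\partial D$ on an interval $[0,h]$, locally uniformly in $z$. Along a subsequence, $x^k\rightharpoonup x$ in $H^2(0,h)$. For small $e\in\mathbb R^{2d}$, let $\beta_e$ be the cubic with initial position and velocity $e$, and zero position and velocity at time $h$. Adding $\beta_e$ to $x^k$ on $[0,h]$ gives a regular path.

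In the difference of the two actions, the terms $|\ddot x^k|^2$ cancel and all other terms converge. Hence
$$
c(z+e,z')-c(z,z')\le\Theta_z(e):=A_{[0,h]}(x+\beta_e)-A_{[0,h]}(x).
$$
The function $\Theta_z$ is $C^1$ near $0$ and vanishes there. Its radius of definition and its Lipschitz constant are locally uniform in $z$.

Every Kantorovich potential satisfies $\varphi(z+e)-\varphi(z)\le\Theta_z(e)$. It is therefore locally Lipschitz in $O$, with $\nabla\varphi(z)=\nabla\Theta_z(0)$ almost everywhere. Thus $\varphi$ is determined up to a constant. It determines $\psi$ through the equality $\varphi\oplus\psi=c$ on the support of the plan. ∎

## 6. The action away from corners

Following the theory of the bounce problem [5, 23], call $\gamma\in C([0,1];E)$ *elastic* if its position $x$ is Lipschitz, $\gamma_t=(x_t,\dot x_t)$ almost everywhere, and
$$
\ddot x=b(x,\dot x)+u+n(x)\lambda\qquad\text{in distributions on }(0,1). \tag{6.1}
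$$
Here $u\in L^2$, and $\lambda\ge0$ is a finite measure carried by the contact times $\{t:x_t\in\Sigma\}$. Continuity in $E$ means that every jump of $\dot x$ is specular. Gliding and accumulating bounces are allowed.

**Theorem 6.1.** *Let $\omega=(z,x,z')\in\Omega$, where $x$ avoids the corners. Then $J(\omega)<\infty$ if and only if $\omega=[\gamma]$ for an elastic path $\gamma$. In that case, with $e=\ddot x^{\rm ac}-b(x,\dot x)$,*
$$
J(\omega)=\frac12\int_0^1\Big(|e_t|^2-\mathbf 1_{\{x_t\in\Sigma\}}\big(e_t\cdot n(x_t)\big)_+^2\Big)dt. \tag{6.2}
$$

Thus the wall pushes at no cost, but never pulls. The proof reduces to the normal coordinate. For related approximation results on elastic solutions, see [5].

**Lemma 6.2.** *Let $r\ge0$ be Lipschitz on a compact interval, with $|\dot r|$ continuous. Suppose $\ddot r=f+\lambda$, where $f\in L^2$ and $\lambda\ge0$ is a finite measure carried by $\{r=0\}$. Then there are $y_k\in H^2$, with only simple zeros, such that $r_k=|y_k|$ satisfies:*

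- *$r_k\to r$ and $|\dot r_k|\to|\dot r|$ uniformly;*
- *$\dot r_k\to\dot r$ and $\operatorname{sgn}(y_k)\,\ddot y_k\to f$ in $L^2$;*
- *$r_k=r$ near each endpoint at which $r>0$.*

*Proof.* Let $N=\{r=|\dot r|=0\}$. Zeros of $r$ outside $N$ are isolated specular bounces. The function $\dot r$ has bounded variation, and its derivative vanishes almost everywhere on $N$. Hence $f\le0$ almost everywhere on $N$.

*Step 1: making $N$ finite.* Suppose $N$ is infinite. Remove from $[\min N,\max N]$ finitely many components of the complement of $N$, so that the remaining set $H$ has $|H\setminus N|$ small. Then $H$ is a finite union of closed intervals with endpoints in $N$. On $H$, both $r$ and $|\dot r|$ are uniformly small, and $f$ is close in $L^2$ to a strictly negative step function.

We replace $r$ on each step by a ball making small bounces. Let $L_j=4+2\sqrt2\,j$, and define $\vartheta_j$ on $[0,L_j]$ as follows. It starts at rest at $0$ and bounces elastically at $0$. Its acceleration is $+1$ during the first and last unit of time, and $-1$ otherwise. It reaches height $1$ at time $2$, bounces $j$ times, and ends at rest at $0$. Moreover, $0\le\vartheta_j\le1$ and $|\dot\vartheta_j|\le\sqrt2$.

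On a step $[t_0,t_0+l]$ with value $-a<0$, replace $r$ by
$$a h^2\,\vartheta_j\big((t-t_0)/h\big),\qquad h=l/L_j.$$
As $j\to\infty$, this function and its derivative tend to zero uniformly, and its acceleration between bounces tends to $-a$ in $L^2$. All junctions occur at rest. The modified function satisfies the hypotheses, approximates $r$ in the required senses, and has finite $N$.

*Step 2: removing $N$.* On each component of the complement of $N$, put $y=\pm r$, changing sign at every bounce. Put $y=0$ on $N$. Then $y$ is $C^1$ and $\ddot y=\operatorname{sgn}(y)f$ off a finite set, so $y\in H^2$. Its zero set is countable.

Choose a smooth $\chi$ that equals $1$ near $\{y=0\}$ and vanishes near the endpoints where $r>0$. By Sard's theorem, $y$ has regular values $\epsilon_k\to0$. For large $k$, all zeros of $y_k=y-\epsilon_k\chi$ lie where $\chi=1$, and so they are simple. Since $\operatorname{sgn}y_k\to\operatorname{sgn}y$ almost everywhere, the stated convergences follow. ∎

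*Proof of Theorem 6.1.* In (6.1), we have $u=e-n\lambda^{\rm ac}$. Minimizing pointwise over $\lambda^{\rm ac}\ge0$ shows that the right side of (6.2) is the least value of $\frac12\int|u|^2$ over all decompositions (6.1).

*Lower bound.* Let $\gamma^k$ be regular paths of bounded action with $[\gamma^k]\to\omega$. They eventually lie in one compact subset of $E$, and $\iota(\gamma^k)$ is bounded in $H^1$. So a subsequence converges uniformly to a path $\gamma$ with $[\gamma]=\omega$.

Let $\lambda^k=\sum2|v^k\cdot n|\,\delta_t$, summed over the bounces in $(0,1)$. Integrating
$$
d(v^k\cdot\nabla\rho)=\big(\nabla^2\rho[v^k,v^k]+(b+u^k)\cdot\nabla\rho\big)dt+d\lambda^k
$$
bounds the mass of $\lambda^k$. Hence $v^k$ is bounded in $BV$.

Along a further subsequence, $v^k\to\dot x$ boundedly and almost everywhere, $u^k\rightharpoonup u$ in $L^2$, and $\lambda^k\to\lambda$ weakly. Since $\int\rho(x^k)\,d\lambda^k=0$, the measure $\lambda$ is carried by the contact times. Thus (6.1) holds, and $\frac12\int|u|^2\le\liminf_k A(\gamma^k)$.

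*Upper bound.* Let $\gamma$ be elastic with control $u$. Cover its contact times by finitely many disjoint closed intervals on which $x$ stays in a tubular neighborhood of $\Sigma$. Choose their endpoints to be $0$, $1$ or non-contact times.

On each interval, write $x=s+r\,\mathbf n$, where $s$ is the nearest boundary point and $\mathbf n=n(s)$. The derivative of the nearest-point projection annihilates the normal. By (6.1), $s$ and $\mathbf n$ therefore belong to $H^2$. The distance $r$ satisfies the hypotheses of Lemma 6.2, with a force $f$ such that
$$
b(x,\dot x)+u=\ddot s+r\,\ddot{\mathbf n}+2\dot r\,\dot{\mathbf n}+f\,\mathbf n .
$$

Replace $x$ on these intervals by $s+r_k\mathbf n$. The resulting paths $\gamma^k$ are regular, and $[\gamma^k]\to\omega$. Their controls satisfy the same identity, with $r_k$ and $\operatorname{sgn}(y_k)\ddot y_k$ in place of $r$ and $f$. Hence $u^k\to u$ in $L^2$, and $J(\omega)\le\frac12\int|u|^2$. ∎

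**Remark 6.3.** The restriction on corners is needed. Let $D=(0,\infty)^2$ and $b=0$. Consider a path that arrives at the origin with velocity $-a$ and leaves with velocity $a'$, where $a,a'\in D$ and $|a|=|a'|$. It conserves energy, and its impulse lies in the inward normal cone. It therefore solves the unforced bounce problem of [23].

Along regular paths, however, each $|v_i|$ has derivative bounded by $|u|$. These two functions remain continuous in any limit of bounded action. So $J=\infty$ unless $a=a'$.

## 7. Discussion and future work

We have shown that the small-noise behavior of (1.1) is governed by regular billiard paths, although the limiting deterministic problem is ill posed. For the marginals in Theorem 5.3, this verifies the uniform convergence criterion of [18] without convexity or ellipticity, and also gives an LDP on path space.

Three questions remain open here. First, paths through corners are covered by the LDPs, but their action is described only as a relaxation. An explicit description at triple collisions of hard spheres would be of interest. Second, Theorem 5.2 gives no uniformity as an endpoint approaches a corner. Third, Theorem 5.3 assumes compact supports, so Maxwellian velocity marginals would require additional tail estimates for the potentials.

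## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
2. P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154 (2000).
3. E. Bernton, P. Ghosal, M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171 (2022).
4. M. Bossy, J.-F. Jabir. Lagrangian stochastic models with specular boundary condition. *J. Funct. Anal.* 268 (2015).
5. G. Buttazzo, D. Percivale. On the approximation of the elastic bounce problem on Riemannian manifolds. *J. Differential Equations* 47 (1983).
6. P.-E. Chaudru de Raynal, S. Menozzi, A. Pesce, X. Zhang. Heat kernel and gradient estimates for kinetic SDEs with low regularity coefficients. *Bull. Sci. Math.* 183 (2023).
7. A. Chiarini, G. Conforti, G. Greco, Z. Ren. Entropic turnpike estimates for the kinetic Schrödinger problem. *Electron. J. Probab.* 27 (2022).
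8. E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58 (1992).
9. H. Dong, Y. Guo, T. Yastrzhembskiy. Kinetic Fokker–Planck and Landau equations with specular reflection boundary condition. *Kinet. Relat. Models* 15 (2022).
10. H. Du, Q. Feng, L. Zhu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics with specular reflection. arXiv:2608.17022.
11. H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, Springer, 1986.
12. M. Hino, J. A. Ramírez. Small-time Gaussian behavior of symmetric diffusion semigroups. *Ann. Probab.* 31 (2003).
13. K. Kato. Large deviations for dynamical Schrödinger problems. *J. Appl. Probab.* (2025).
14. C. Léonard. From the Schrödinger problem to the Monge–Kantorovich problem. *J. Funct. Anal.* 262 (2012).
15. C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34 (2014).
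16. H. P. McKean. A winding problem for a resonator driven by a white noise. *J. Math. Kyoto Univ.* 2 (1963).
17. T. Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. *Probab. Theory Related Fields* 129 (2004).
18. V. Nilsson, P. Nyquist. Large deviations for scaled families of Schrödinger bridges with reflection. arXiv:2506.03999.
19. V. Nilsson, P. Nyquist. A weak convergence approach to the large deviations of the dynamic Schrödinger problem. arXiv:2511.14757.
20. A. Nordenhög, A. Sharma. Score-based constrained generative modeling via Langevin diffusions with boundary conditions. Preprint, 2025.
21. M. Nutz, J. Wiesel. Entropic optimal transport: convergence of potentials. *Probab. Theory Related Fields* 184 (2022).
22. C. Ren, S. Yang, T. Zhang. Small time asymptotics for kinetic SDEs with singular drift. arXiv:2610.21396.
23. M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.* 2 (1978).
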